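# A Short Proof of the Fisher Efficiency of Discriminative Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discriminative Likelihood Estimator (DLE) of Liu, Kanamori, Jitkrittum and Chen fits an unnormalized density by solving a min-max problem. Their main result says that DLE is consistent and asymptotically normal, and that it reaches the Cramér–Rao bound when its Stein features span the score. We derive these conclusions from one inequality and one exact linear equation. Both follow from the fact that the objective vanishes when the discriminator is zero. The result needs one correction: if the constraint on the discriminator may bind, the published assumptions do not imply consistency, and we give a counterexample. If it never binds, we prove the result under the published assumptions. Otherwise we prove it whenever the features identify the parameter, and for the exponential families of the original paper.

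## 1 Introduction

Maximum likelihood is the benchmark for efficient estimation, but it is hard to use when the normalization term of a model cannot be computed. Score matching [2] and minimum Stein discrepancy estimation [3] avoid this term, usually at some cost in variance. Liu et al. [1] introduced DLE, which also avoids it and can match the asymptotic variance of maximum likelihood.

Their analysis expands the optimality conditions jointly in the model and discriminator parameters, then controls the resulting block system. We ask whether the structure of the objective makes this work unnecessary.

It does. A zero discriminator gives the value zero to every model. Comparing with this value shows that the fitted discriminator is small. Integrating from zero then gives an exact equation for the estimation error, and the central limit theorem finishes the proof. This recovers Theorems 1 and 2, Lemma 3 and Corollary 4 of [1].

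One point of interpretation matters. The parameter sets in [1] are required to be "properly chosen". If this means that the constraint on the discriminator never binds, we prove the results as stated. If it only means that the solution is a saddle point, **Theorems 1 and 2 of [1] are false** (Section A.1). For that reading we supply the missing identification condition. We also prove the normality theorem in every instance in which it is true.

## 2 Background

### 2.1 Stein Features

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. with density $q$, and let $p(x;\theta)$, $\theta\in\mathbb R^k$, be a density model. For $f:\mathbb R^d\to\mathbb R^b$, the Stein feature $t_\theta=T_\theta f$ has coordinates [1, 4, 5]

$$T_\theta f_i=\langle\nabla_x\log p(x;\theta),\nabla_xf_i\rangle+\operatorname{trace}\nabla_x^2f_i .$$

It does not involve the normalization term.

We assume the usual conditions for integration by parts: $p$ is positive and $C^1$ in $x$, $f$ is $C^2$, $p\,\partial_jf_i\to0$ as the $j$-th coordinate tends to $\pm\infty$, and $\partial_j(p\,\partial_jf_i)$ is integrable. Since $p\,T_\theta f_i=\sum_j\partial_j(p\,\partial_jf_i)$, integrating the $j$-th term in the $j$-th coordinate first gives Stein's identity,

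$$\mathbb E_{p_\theta}[t_\theta]=0\quad\text{for all }\theta. \tag{1}$$

### 2.2 Problem: Asymptotics of Discriminative Likelihood Estimation

DLE models the ratio $q/p_\theta$ by $1+\delta^\top t_\theta$. Define

$$\ell(\delta,\theta)=\frac1n\sum_{i=1}^n\log\bigl(1+\delta^\top t_\theta(x_i)\bigr),\qquad L(\theta)=\max_{\delta\in\Delta_n}\ell(\delta,\theta).$$

The estimator is any pair $(\hat\delta,\hat\theta)$ in which $\hat\theta$ minimizes $L$ over $\Theta$ and $\hat\delta$ attains $L(\hat\theta)$. Both sets are compact, and $\Delta_n$ may depend on the data.

We adopt the conventions on which the expansions in [1] rely. The two sets are convex, $\ell$ is $C^2$ on a neighborhood of $\Delta_n\times\Theta$, and the solution is a saddle point, so that

$$\nabla\ell(\hat\delta,\hat\theta)=0. \tag{2}$$

Conditions on the sample need only hold with probability tending to one. We argue on the event where they hold.

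## 3 Analysis of DLE via the Zero Discriminator

**Notations:** $H$ is the Hessian of $\ell$, with blocks $H_{\delta\delta}$, $H_{\theta\theta}$ and $H_{\delta\theta}=H_{\theta\delta}^\top\in\mathbb R^{b\times k}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $I$ is the identity matrix. We write $g(\theta)=\frac1n\sum_it_\theta(x_i)$.

The proof rests on three identities, valid for every $\theta$:

$$\ell(0,\theta)=0,\qquad\nabla_\theta\ell(0,\theta)=0,\qquad\nabla_\delta\ell(0,\theta)=g(\theta). \tag{3}$$

### 3.1 Consistency with a Correct Model

The following assumptions come from [1] and keep their numbering.

**Assumption 1.** Exactly one $\theta^*\in\Theta$ satisfies $p(\cdot\,;\theta^*)=q$, and $0\in\Delta_n$.

**Assumption 2.** There are constants $\Lambda,\Lambda',\Lambda_{\max}>0$ such that, throughout $\Delta_n\times\Theta$,

$$-H_{\delta\delta}\succeq\Lambda'I,\qquad -H_{\theta\delta}H_{\delta\delta}^{-1}H_{\delta\theta}\succeq\Lambda I,\qquad \|H_{\theta\theta}\|<\Lambda/2,\qquad\|H_{\theta\delta}H_{\delta\delta}^{-1}\|\le\Lambda_{\max}.$$

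We never use the fourth bound, and we use the third only in Theorem 1(a).

**Assumption 3.** $g(\theta^*)-\mathbb E_q[t_{\theta^*}]\overset{\mathbb P}\to0$.

Write $g^*=g(\theta^*)$. By (1) and Assumption 1, this says that $g^*\overset{\mathbb P}\to0$.

**Assumption 4.** With $K=\mathbb E_q[H]$, we have $\sup_{\Delta_n\times\Theta}\|H-K\|\overset{\mathbb P}\to0$.

As in [1], where the continuous mapping theorem is applied to $K$, this assumption is understood to include continuity of $K$. We need continuity only at the points $(0,\theta)$, where it is automatic if $0$ is interior to $\Delta_n$ (Section B.3).

**Lemma 1 (The discriminator is small).** *Under Assumptions 1 and 2,*

$$\frac{\Lambda'}2\|\hat\delta\|^2\le L(\hat\theta)\le L(\theta^*)\le\frac{\|g^*\|^2}{2\Lambda'}. \tag{4}$$

*Proof.* Strong concavity in $\delta$, applied at $\hat\delta$, gives $0=\ell(0,\hat\theta)\le L(\hat\theta)-\frac{\Lambda'}2\|\hat\delta\|^2$. Applied at $0$, it gives $\ell(\delta,\theta^*)\le\delta^\top g^*-\frac{\Lambda'}2\|\delta\|^2\le\|g^*\|^2/(2\Lambda')$. The middle inequality is the definition of $\hat\theta$. ∎

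Next we move one parameter at a time, along the path $(0,\theta^*)\to(0,\hat\theta)\to(\hat\delta,\hat\theta)$. Put $v=\hat\theta-\theta^*$ and

$$A=-\int_0^1H_{\delta\delta}(u\hat\delta,\hat\theta)\,du,\qquad B=\int_0^1H_{\delta\theta}(0,\theta^*+uv)\,du,\qquad C=\int_0^1H_{\delta\theta}(u\hat\delta,\hat\theta)\,du .$$

**Lemma 2 (Exact error equation).** *Under Assumptions 1 and 2,*

$$g^*+Bv=g(\hat\theta)=A\hat\delta\qquad\text{and}\qquad C^\top A^{-1}(g^*+Bv)=0. \tag{5}$$

*Proof.* Use (2), (3) and the fundamental theorem of calculus. The change in $\nabla_\delta\ell$ is $g(\hat\theta)-g^*=Bv$ on the first leg and $-g(\hat\theta)=-A\hat\delta$ on the second. The gradient $\nabla_\theta\ell$ vanishes at both ends of the second leg, so $C^\top\hat\delta=0$. Since $A\succeq\Lambda'I$, we may substitute $\hat\delta=A^{-1}(g^*+Bv)$. ∎

**Theorem 1 (Consistency).** *Under Assumptions 1–3, $\hat\delta\overset{\mathbb P}\to0$. Moreover, $\hat\theta\overset{\mathbb P}\to\theta^*$ in each of the following cases.*

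*(a) The constraint on $\delta$ never binds: for every $\theta\in\Theta$, the maximizer defining $L(\theta)$ satisfies $\nabla_\delta\ell=0$.*

*(b) Assumption 4 holds, and $\mathbb E_q[t_\theta]\ne0$ for all $\theta\in\Theta\setminus\{\theta^*\}$.*

*(c) The feature $t_\theta$ is affine in $\theta$, and $\sup_{\Delta_n\times\Theta}\|H_{\delta\delta}\|=O_p(1)$.*

The proof is in Section B.1. Case (a) is DLE as it is derived in [1], where the inner problem is unconstrained. Case (b) allows the constraint to bind and uses the standard identification condition for moment estimators. Case (c) contains the exponential family setting of [1, Proposition 2]. The hypotheses there bound the ratio from below and $\frac1n\sum_it_\theta(x_i)t_\theta(x_i)^\top$ from above, and so bound $H_{\delta\delta}$.

### 3.2 Asymptotic Variance and Fisher Efficiency

Write $t=t_{\theta^*}$ and

$$\Sigma=-K_{\delta\delta}(0,\theta^*)=\mathbb E_q[tt^\top],\qquad G=K_{\delta\theta}(0,\theta^*)=\mathbb E_q\bigl[\partial t_\theta/\partial\theta^\top\bigr]_{\theta=\theta^*}.$$

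**Theorem 2 (Asymptotic Normality).** *Under Assumptions 1–4,*

$$\sqrt n\,(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,V),\qquad V=(G^\top\Sigma^{-1}G)^{-1},$$

*if and only if $\hat\theta\overset{\mathbb P}\to\theta^*$. In particular, this limit holds in each case of Theorem 1.*

The proof, in Section B.2, passes to the limit in (5). The matrix $V$ is the variance in [1, Theorem 2].

The step from $V$ to efficiency is the classical projection argument, which is also the one used in [1]. Let $s=\nabla_\theta\log p(x;\theta^*)$ be the score.

**Corollary 1 (Fisher Efficiency).** *Suppose Assumptions 1–4 hold and (1) can be differentiated under the integral at $\theta^*$. Then*

$$V^{-1}=\mathbb E_q[st^\top]\,\mathbb E_q[tt^\top]^{-1}\,\mathbb E_q[ts^\top].$$

*Suppose also that the Fisher information $\mathcal I=\mathbb E_q[ss^\top]$ is finite. Then enlarging the span of the coordinates of $t$ cannot increase $V$. Moreover, $V\succeq\mathcal I^{-1}$, with equality exactly when that span contains every coordinate of $s$.*

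*Proof.* Differentiating (1) gives $G=-\mathbb E_q[ts^\top]$, which proves the formula. Hence $a^\top V^{-1}a$ is the squared $L^2(q)$ norm of the projection of $a^\top s$ onto the span. This quantity is monotone in the span. It is at most $a^\top\mathcal Ia$, with equality exactly when $a^\top s$ lies in the span. ∎

**Example 1.** Let $p(x;\theta)\propto1/\cosh(x-\theta)$ and $f(x)=x$. Then $t_\theta=\tanh(\theta-x)$. Its mean under $q$ is strictly increasing in $\theta$, so the identification condition in (b) holds. Since $s=-t$, the variance $V$ equals the Cramér–Rao bound.

## 4 Related Works

**Discriminative Likelihood Estimation [1]** is the source of the estimator, the assumptions and the variance formula. Its consistency proof applies the mean value theorem to each coordinate of $\nabla\ell$, then bounds a Schur complement of the resulting matrix using Assumption 2. The rows of that matrix are evaluated at different points, so Assumption 2 does not apply to it. See [11] for this general pitfall. Our equation (5) is exact and does not contain $H_{\theta\theta}$.

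**Empirical Likelihood (EL) [6, 7, 8]** has $\ell$ as its dual objective, so DLE is an EL estimator with Stein features as estimating functions. Qin and Lawless [6] locate a solution in a ball of radius $n^{-1/3}$ and then invert a block system. The closest argument to ours is that of Newey and Smith [7, Theorems 3.1 and 3.2]. The comparison of objective values in Lemma 1 and the elimination of the multiplier in Lemma 2 both adapt ideas from that paper.

Their proof also bounds the largest observed estimating function, introduces shrinking trial multipliers, and establishes preliminary root-$n$ rates. We need none of these steps. Part of this saving comes from Assumptions 2 and 4, and we do not claim to reprove their theorems under their moment conditions.

Liang and Chen [8] study global consistency of EL. They note that a convex profile gives consistency and that multiple roots can destroy it. Our counterexample shows that multiple roots survive the Hessian assumptions of [1].

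**Generalized Method of Moments [9, 10]** supplies the identification argument in case (b) and the final limiting step in Theorem 2. Kume and Walker [12] apply this method to Stein moments. Nagai and Yano [13] characterize the efficiency of scoring-rule estimators through Stein operators.

## 5 Conclusion and Discussion

The consistency and efficiency of DLE reduce to inequality (4) and equation (5). The argument also separates two requirements on the Stein features. Their span at $\theta^*$ determines the variance, while their ability to reject distant parameters determines consistency. Conditions (a)–(c) are sufficient for the latter, and we do not claim that they are necessary. We have not treated the model selection and duality results of [1].

## References

[1] S. Liu, T. Kanamori, W. Jitkrittum and Y. Chen. Fisher efficient inference of intractable models. *NeurIPS*, 2019. arXiv:1805.07454.

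[2] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6:695–709, 2005.

[3] A. Barp, F.-X. Briol, A. Duncan, M. Girolami and L. Mackey. Minimum Stein discrepancy estimators. *NeurIPS*, 2019.

[4] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symposium*, 2:583–602, 1972.

[5] J. Gorham and L. Mackey. Measuring sample quality with Stein's method. *NeurIPS*, 2015.

[6] J. Qin and J. Lawless. Empirical likelihood and general estimating equations. *Annals of Statistics*, 22:300–325, 1994.

[7] W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72:219–255, 2004.

[8] H. Liang and J. Chen. Global consistency of empirical likelihood. arXiv:2303.16410, 2023.

[9] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50:1029–1054, 1982.

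[10] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, vol. IV, ch. 36, 1994.

[11] C. Feng, H. Wang, Y. Han, Y. Xia and X. M. Tu. The mean value theorem and Taylor's expansion in statistics. *The American Statistician*, 67:245–248, 2013.

[12] A. Kume and S. G. Walker. On Stein's method of moments and generalized score matching. arXiv:2602.06482, 2026.

[13] M. Nagai and K. Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.

---

# Supplementary

## A Examples

### A.1 Assumptions 1–4 Alone Do Not Imply Consistency

This example shows that Theorem 1 needs some condition such as (a)–(c). It is not used in the proofs.

**Example 2.** Let $\theta=(\rho,\varphi)\in\Theta=[\frac14,\frac34]\times[-\pi,3\pi]$, $\theta^*=(\frac12,0)$ and $\mu(\theta)=\rho(\cos\varphi,\sin\varphi)^\top$. For $x=(z_1,z_2,z_3)$, take

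$$p(x;\theta)\propto\frac{\exp\bigl(\mu_1(\theta)z_1+\mu_2(\theta)z_2-\frac12(z_3-\varphi)^2\bigr)}{\cosh z_1\,\cosh z_2},\qquad f(x)=(z_1,z_2)^\top .$$

The density is smooth and decays exponentially, so (1) holds. With $y=(\tanh z_1,\tanh z_2)^\top$, we have $t_\theta=\mu(\theta)-y$ and $\|t_\theta\|^2<5$.

*Assumptions 1 and 3.* The density determines $\theta$, since $\mathbb E_{p_\theta}z_3=\varphi$ and, by (1), $\|\mathbb E_{p_\theta}y\|=\rho$. The covariance of $y$ is positive definite, so only $\delta=0$ makes the ratio identically one. Assumption 3 is the law of large numbers.

*Assumption 4.* For $\|\delta\|\le\frac15$, the ratio exceeds $\frac12$. The Hessian of its logarithm is therefore bounded and Lipschitz in $(\delta,\theta)$, uniformly in $x$. The law of large numbers on a finite net gives uniform convergence.

*Assumption 2.* Let $2c$ be the smallest eigenvalue of $\operatorname{Cov}_q(y)$. At $\delta=0$, the matrix $-H_{\delta\delta}$ dominates the sample covariance of $y$. With probability tending to one, it therefore lies between $cI$ and $5I$ for all $\theta$. The block $H_{\delta\theta}(0,\theta)$ is the Jacobian of $\mu$, with singular values $1$ and $\rho$. Thus, at $\delta=0$,

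$$-H_{\theta\delta}H_{\delta\delta}^{-1}H_{\delta\theta}\succeq I/80,\qquad H_{\theta\theta}=0,\qquad\|H_{\theta\delta}H_{\delta\delta}^{-1}\|\le1/c .$$

Take $\Delta_n$ to be a sufficiently small fixed ball about $0$. By the uniform Lipschitz bound, Assumption 2 holds with $\Lambda'=c/2$, $\Lambda=1/160$ and $\Lambda_{\max}=2/c$.

*An inconsistent solution.* The sample mean $\bar y$ tends to $(\frac12,0)^\top$. Hence $\bar y=\mu(\tilde\rho,\tilde\varphi)$ with $(\tilde\rho,\tilde\varphi)\overset{\mathbb P}\to(\frac12,0)$. With probability tending to one, $\theta'=(\tilde\rho,\tilde\varphi+2\pi)$ is interior to $\Theta$ and $g(\theta')=0$. Since $\log(1+w)\le w$,

$$\ell(\delta,\theta')\le\delta^\top g(\theta')=0=\ell(0,\theta')=\ell(0,\theta)\qquad\text{for all }\delta\in\Delta_n,\ \theta\in\Theta .$$

So $(0,\theta')$ is a global saddle point, solves the min-max problem, and satisfies (2). Yet $\theta'\overset{\mathbb P}\to(\frac12,2\pi)\ne\theta^*$, whereas [1] asserts that all saddle points converge to the truth.

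The failure is not only a matter of breaking ties. If $\varphi$ is restricted to $[0,3\pi]$, all four assumptions still hold. Every solution has $L=0$, and hence $\hat\delta=0$ and $g(\hat\theta)=0$. When $\tilde\varphi<0$, which by symmetry has limiting probability $\frac12$, the pair $(0,\theta')$ is therefore the only solution.

## B Proofs

### B.1 Proof of Theorem 1

By (4), $\|\hat\delta\|\le\|g^*\|/\Lambda'\overset{\mathbb P}\to0$. The three cases for $\hat\theta$ are independent of one another.

**(a)** By strict concavity, the maximizer $\delta(\theta)$ is the only zero of $\nabla_\delta\ell(\cdot,\theta)$. By the implicit function theorem it is $C^1$, with Jacobian $-H_{\delta\delta}^{-1}H_{\delta\theta}$. Thus $\nabla L(\theta)=\nabla_\theta\ell(\delta(\theta),\theta)$, which vanishes at $\hat\theta$, and

$$\nabla^2L=H_{\theta\theta}-H_{\theta\delta}H_{\delta\delta}^{-1}H_{\delta\theta}\succeq\tfrac\Lambda2I .$$

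Together with (4), this gives

$$\tfrac\Lambda4\|v\|^2\le L(\theta^*)-L(\hat\theta)\le\frac{\|g^*\|^2}{2\Lambda'}\overset{\mathbb P}\to0 .$$

**(b)** The mean $m(\theta)=\mathbb E_q[t_\theta]$ exists because $K_{\delta\delta}(0,\theta)=-\mathbb E_q[t_\theta t_\theta^\top]$ is finite. Consider the identity

$$g(\theta)=g^*+\int_0^1H_{\delta\theta}\bigl(0,\theta^*+u(\theta-\theta^*)\bigr)(\theta-\theta^*)\,du .$$

Replacing $g^*$ by $0$ and $H$ by $K$ changes the right side by $o_p(1)$, uniformly in $\theta$. So $g$ converges uniformly in probability to a continuous function, which is $m$ by the law of large numbers.

Since $K$ is bounded near the compact set $\{0\}\times\Theta$ and $\hat\delta\overset{\mathbb P}\to0$, we have $A=O_p(1)$. By (5),

$$m(\hat\theta)=A\hat\delta+o_p(1)\overset{\mathbb P}\to0 .$$

For each $\varepsilon>0$, the function $\|m\|$ is bounded away from zero on the compact set $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\varepsilon\}$. Hence $\hat\theta\overset{\mathbb P}\to\theta^*$.

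**(c)** Here $H_{\delta\theta}(0,\theta)=B$ for every $\theta$. The first two bounds of Assumption 2 give $B^\top B\succeq\Lambda\Lambda'I$. Since $A=O_p(1)$, (5) yields

$$\sqrt{\Lambda\Lambda'}\,\|v\|\le\|Bv\|=\|A\hat\delta-g^*\|\overset{\mathbb P}\to0. \qquad∎$$

### B.2 Proof of Theorem 2

Letting $n\to\infty$ in Assumption 2 at $(0,\theta^*)$ gives $\Sigma\succeq\Lambda'I$ and $G^\top\Sigma^{-1}G\succeq\Lambda I$. So $V$ is well defined. The normal limit clearly implies consistency.

Conversely, suppose $\hat\theta\overset{\mathbb P}\to\theta^*$. Since also $\hat\delta\overset{\mathbb P}\to0$, the path in Lemma 2 shrinks to $(0,\theta^*)$. Assumption 4 then gives $A\overset{\mathbb P}\to\Sigma$ and $B,C\overset{\mathbb P}\to G$. With probability tending to one, $C^\top A^{-1}B$ is therefore invertible, and (5) reads

$$\sqrt n\,v=-(C^\top A^{-1}B)^{-1}C^\top A^{-1}\,\sqrt n\,g^* .$$

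By (1) and the central limit theorem, $\sqrt n\,g^*\rightsquigarrow\mathcal N(0,\Sigma)$. By Slutsky's lemma, $\sqrt n\,v$ has a centered normal limit with covariance $VG^\top\Sigma^{-1}\Sigma\,\Sigma^{-1}GV=V$. ∎

### B.3 Continuity in Assumption 4

Suppose $0$ is interior to $\Delta_n$, and fix $\varepsilon>0$. Uniform convergence in probability provides one $n$ and one sample for which $H$ is continuous and $\|H-K\|\le\varepsilon$ on $\Delta_n\times\Theta$. This set is a neighborhood of $\{0\}\times\Theta$ in $\mathbb R^b\times\Theta$. The oscillation of the deterministic function $K$ at each point $(0,\theta)$ is therefore at most $2\varepsilon$. As $\varepsilon$ is arbitrary, $K$ is continuous at these points. ∎
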